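\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\MO}{\mathtt{M}}
\newcommand{\IS}{\mathtt{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\hp}{\hat p}
\DeclareMathOperator{\supp}{supp}

\title{A Small Hidden Inventory Induces Competitive Pricing\\ Among Many Identical Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace operator can lower a lone seller's price by visibly stocking the same product. We ask what it can do when $n\ge2$ sellers with a common positive cost simultaneously choose prices and unsalvageable inventories, under continuous, strictly decreasing demand and intensity rationing. Seller competition alone fails: in every equilibrium, for every $n$, consumers lose a share of the competitive surplus that is bounded away from zero. Now let the operator commit to a random stock, uniform on $[0,\varepsilon]$ and priced below the sellers' break-even price. If it announces the draw, the loss is still bounded away from zero in every equilibrium for small $\varepsilon$. If it hides the draw, the loss in every equilibrium is $O(\varepsilon)+o(1)$ as $n\to\infty$. When the slope of demand is bounded away from zero, another hidden lottery makes the loss vanish with expected inventory barely above order $n^{-2}$. Finally, an operator with higher costs than its sellers can approach the vertically integrated payoff in every equilibrium using a referral fee and hidden stock, provided the integrated price covers the sellers' cost. Fees, price caps and announced stock cannot guarantee this.
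\end{abstract}

\section{Introduction}

The operator of a marketplace would like its products to be cheap and in stock, and it would prefer not to dictate prices. \citet{ding2025} show that it can use its own inventory for this purpose. In their model the operator posts a price and a quantity, and a single independent seller responds. If the quantity is large enough, the seller matches the price and the operator's stock is never sold. Their list of open directions includes several sellers, nonlinear demand, and sellers who must move without seeing the operator's decision.

One might expect the problem to disappear once sellers compete with each other. It does not, because they pay for inventory before they know whether they have been undercut. We show that without the operator, every seller who enters stocks for the whole market and charges a markup to cover the risk of selling nothing. Prices are dispersed, inventory is wasted, and sometimes nobody stocks the product. This holds however many sellers there are.

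We then show that an operator can remove this failure with very little inventory, provided that the sellers do \emph{not} see it. We consider all mixed equilibria, including asymmetric ones. Throughout, the operator can commit, the sellers share a positive unit cost, and demand is continuous, strictly decreasing and rationed by intensity. We answer three questions.

\begin{enumerate}
\item \textbf{What does announced inventory achieve?} For a price $p_\MO$ at or above the sellers' break-even price, there is an equilibrium in which the sellers match it and serve its demand $Q(p_\MO)$ exactly when the operator stocks at least $Q(p_\MO)/n$. Below that threshold, \emph{every} equilibrium has dispersed prices and stockouts. Above it, a bad equilibrium survives unless the operator stocks nearly the whole market, and a price cap does not remove it (Theorem~\ref{thm:announced}).

\item \textbf{How much hidden inventory does the operator need?} In a large market, any positive amount is enough. A hidden stock that never exceeds $\varepsilon$ brings \emph{every} equilibrium within $O(\varepsilon)+o(1)$ of the competitive outcome as $n\to\infty$ (Theorem~\ref{thm:warehouse}). A second lottery gives explicit bounds for each $n$. If the slope of demand is bounded away from zero, it needs far less inventory in expectation than one seller's share of the market (Theorem~\ref{thm:rate}). The operator does not need to know the sellers' cost.

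\item \textbf{Does the operator want to do this?} Yes, if it also sets the referral fee, its cost exceeds the sellers' cost, and the vertically integrated price covers the sellers' cost. Its payoff in the worst equilibrium then tends to the integrated payoff. With fees, price caps and announced inventory, its worst equilibrium falls short by a constant (Theorem~\ref{thm:operator}).
\end{enumerate}

The hidden stock is too small to threaten anyone. It works by changing what the sellers can predict. When they earn almost nothing, they cannot afford offers that sell only in part. Without the operator, large offers avoid this risk because each one either takes the whole market or sells nothing. Hidden stock makes such exact fits impossible. Offers become small, total supply becomes predictable, and the markup that covered unsold inventory is competed away.

\subsection{Related literature}

\paragraph{Production in advance.}
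Games in which firms choose price and quantity together are studied by \citet{levitan1978} and \citet{maskin1986}. The equilibrium with Pareto-distributed prices in Theorem~\ref{thm:announced}(a) is due, in the game without an operator, to \citet{gertner1986}; see also \citet{tasnadi2004}. The closest work is \citet{montez2021}, who relate the game to an all-pay contest and prove uniqueness in duopoly, where each active firm stocks for all of its demand. With more firms there are asymmetric equilibria, as in the all-pay auction \citep{baye1996}, and several partial inventories might combine to fill the market. Theorem~\ref{thm:announced}(b) rules out such combinations for every $n$ and identifies exactly when an operator's inventory restores them. We know of no earlier result of this kind.

\paragraph{Large markets and uncertainty.}
\citet{allen1986} and \citet{vives1986} prove competitive limit theorems for price-setting firms whose capacities are small by assumption. Here any seller may stock the whole market, and the main task is to prove that none does. \citet{prescott1975} and \citet{dana1999} study pricing with costly capacity and uncertain demand, where supply can be spread over many prices. Our sellers each post one price. The idea that uncertainty can shrink a set of oligopoly equilibria appears in \citet{klemperer1989}. We also use the mean--variance newsvendor argument of \citet{scarf1958}.

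\paragraph{Marketplaces.}
\citet{hagiu2022}, \citet{anderson2024} and \citet{hervas2025} analyze operators that compete with their own sellers, and \citet{mekonnen2025} analyzes competition with a capacity-constrained public option. \citet{caldentey2026} show how a platform can influence sellers' inventories through the way it allocates demand over time. The model we extend is that of \citet{ding2025}.

\section{Model}

There is an operator $\MO$ and there are $n\ge2$ independent sellers of one product. Each seller has unit cost $c_\IS>0$ and pays the operator a fraction $\alpha\in[0,1)$ of revenue. The operator has unit cost $c_\MO\ge0$ and receives a benefit $k\ge0$ from every unit sold. Unsold units are worthless. The sellers' \emph{break-even price} is $p_0=c_\IS/(1-\alpha)$.

\begin{assumption}[Demand]
Demand $Q$ is continuous on $[0,\infty)$, strictly decreasing on $[0,\theta]$, and zero from $\theta$ on. Also $p_0<\theta$.
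\end{assumption}

\begin{tcolorbox}[colback=white,colframe=gray,title=Extensive form of the game]
\begin{enumerate}[noitemsep]
\item The operator publicly commits to a price $p_\MO\in[0,\theta)$ and a distribution for its inventory $q_\MO\in[0,Q(0)]$. The draw is either \emph{announced} to the sellers or \emph{hidden} from them.
\item The sellers simultaneously choose $(p_i,q_i)\in[0,\theta]\times[0,Q(0)]$. They may randomize independently. A choice with $q_i>0$ is an \emph{offer}.
\item Sales $s_\MO,s_1,\dots,s_n$ are realized, and utilities are
\[
u_\MO=(p_\MO+k)s_\MO-c_\MO q_\MO+\textstyle\sum_i(\alpha p_i+k)s_i,\qquad u_i=(1-\alpha)(p_is_i-p_0q_i).
\]
\end{enumerate}
\end{tcolorbox}

Offers are served in increasing order of price. At equal prices the sellers go before the operator, in uniformly random order.

\begin{assumption}[Intensity rationing]
Customers with higher valuations buy first. An offer $(p,q)$ therefore sells $\min(q,R)$ units, where $R=(Q(p)-A)_+$ and $A$ is the inventory served before it.
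\end{assumption}

An \emph{equilibrium} is a mixed Nash equilibrium among the sellers, given the operator's policy and any announcement. We call $\E[p_is_i-p_0q_i]$ the \emph{profit} of seller $i$.

\section{Announced Inventory and Competitive Pricing}

\subsection{Preliminaries}

In the competitive outcome, $Q(p_0)$ units are sold at price $p_0$ and consumer surplus is $\CS_0=\int_{p_0}^\theta Q(p)\,dp$. We measure the distance from it as follows.

\begin{definition}
Let $U(p)$ be the mass of customers with valuation at least $p$ who do not buy at a price below $p$. The \emph{shortfall} is
\[
L=\int_{p_0}^{\theta}\E\,U(p)\,dp .
\]
\end{definition}

Under intensity rationing, $U(p)$ is the positive part of $Q(p)$ minus all inventory priced below $p$. Proposition~\ref{prop:consumers} will show that $L$ is the loss of consumer surplus, up to the operator's own discount. Our lower bounds use the decreasing convex function
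\[
L_0(y)=\int_{p_0}^{\theta}\Big(\frac{p_0}{p}\Big)^2\big(Q(p)-y\big)_+\,dp .
\]

Given an announcement $(p_\MO,q_\MO)$, the demand left for the sellers is
\[
D(p)=Q(p)-q_\MO\I{p_\MO<p},\qquad\text{and we put}\quad \bar p=\sup\{p: D(p)>0\}.
\]
An offer $(p,q)$ is \emph{full} if $q=D(p)$ and \emph{short} if $q<D(p)$.

\begin{definition}
The announcement is \emph{credible} if $p_\MO\ge p_0$ and $q_\MO\ge Q(p_\MO)/n$. Let $p^\dagger=p_\MO$ if it is credible and $p^\dagger=\bar p$ otherwise.
\end{definition}

\subsection{The sellers' response}

\begin{theorem}[Announced inventory]\label{thm:announced}
Fix $n\ge2$ and an announcement $(p_\MO,q_\MO)$.
\begin{enumerate}[(a)]
\item There is an equilibrium with $L\ge L_0(q_\MO)$. This remains true if the sellers' prices are capped.
\item In every equilibrium, all sellers earn zero profit, offers priced below $p^\dagger$ are almost surely full, and
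\[
\P(\text{no seller makes an offer priced below }p)\ge(p_0/p)^2\qquad\text{for }p\in[p_0,p^\dagger).
\]
Hence every equilibrium has $L\ge L_0(nq_\MO)$, and $L\ge L_0(q_\MO)$ if the announcement is not credible.
\item If the announcement is credible, there is also an equilibrium in which the sellers always serve every customer with valuation at least $p_\MO$, at prices at most $p_\MO$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:announced}. The threshold in (c) is exact. If $p_\MO\ge p_0$ and $q_\MO<Q(p_\MO)/n$, then $p^\dagger>p_\MO$, so by (b) there is positive probability that no seller matches the operator's price. Since $L_0$ is convex, randomizing and then announcing the draw does not weaken the bounds.

Setting $q_\MO=0$ shows that entry by more sellers never makes the market competitive. For example, take $Q(p)=10-p$, $c_\IS=2$ and $\alpha=0.2$, as in \citet{ding2025}. Then $\CS_0=28.125$ and $L_0(0)=6.25(3-\ln4)\approx10.09$. For every $n\ge2$ and in every equilibrium, consumers lose more than $35\%$ of the competitive surplus, and the product is unavailable with probability at least $1/16$.

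\section{How Much Hidden Inventory Does the Operator Need?}

We first record that statements about all equilibria are not vacuous.

\begin{proposition}[Existence]\label{prop:existence}
An equilibrium exists for every $n\ge2$, every $p_\MO$ and every distribution of hidden inventory.
\end{proposition}

Our main result is the following.

\begin{theorem}[A small hidden stock suffices]\label{thm:warehouse}
Fix $p_\MO<p_0$ and $\varepsilon\in(0,Q(0)]$. Let $q_\MO$ be hidden and uniform on $[0,\varepsilon]$. Then
\[
\limsup_{n\to\infty}\ \sup_{\text{equilibria}}L\ \le\ \theta\varepsilon .
\]
\end{theorem}

If the operator runs the same lottery and announces the draw, Theorem~\ref{thm:announced}(b) gives $L\ge L_0(\varepsilon)$ for every $n$ and every equilibrium. For small $\varepsilon$ and large $n$, the \emph{worst} equilibrium with hidden stock is thus nearly competitive, while the \emph{best} equilibrium with announced stock is not. The price $p_\MO=0$ is allowed, so the policy can be chosen without knowing the sellers' cost.

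The proof, in Appendix~\ref{app:warehouse}, shows that the expected number of offers above any fixed size tends to zero. It gives no rate. We obtain a rate from an operator that usually stocks nothing but occasionally stocks a lot.

\begin{theorem}[Explicit bounds]\label{thm:rate}
Fix $p_\MO<p_0$ and $\rho\in(0,\tfrac12]$, and write $\bar Q=Q(p_\MO)$ and $\kappa=\theta/p_0$. Let $q_\MO$ be hidden, equal to $0$ with probability $1-\rho$, and otherwise uniform on $[0,\bar Q]$. Every equilibrium satisfies
\[
L\le\theta\bar Q\Big[2\rho+5\Big(\frac{\kappa^3\eta}{\rho}\Big)^{1/4}\Big]\qquad\text{with }\eta=\frac1n .
\]
If $Q(p)-Q(p')\ge\ell(p'-p)$ for some $\ell>0$ and all $0\le p<p'\le\theta$, the bound also holds with $\eta=\kappa^2\bar Q/(\ell\theta n^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Expected inventory is $\rho\bar Q/2$. For any demand curve, $\rho=n^{-1/5}$ gives $L=O(n^{-1/5})$. Under the slope condition, which includes linear demand, $\rho=n^{-2/5}$ gives $L=O(n^{-2/5})$, and $L\to0$ whenever $\rho\to0$ and $n^2\rho\to\infty$. By comparison, announced inventory of order $o(1/n)$ leaves $L\ge L_0(0)-o(1)$ in every equilibrium.

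\section{Implications for Consumers and the Operator}

A small shortfall implies low prices, high availability and little waste.

\begin{proposition}[What the shortfall measures]\label{prop:consumers}
In every equilibrium, with announced or hidden inventory, consumer surplus $\CS$ satisfies
\[
\CS_0-L\le\E\,\CS\le\CS_0-L+p_0\,\E q_\MO .
\]
The sellers' markups and unsold inventory satisfy
\[
p_0\sum_i\E(q_i-s_i)\le\sum_i\E\big[(p_i-p_0)s_i\big]\le L .
\]
\end{proposition}

Now let the operator choose the fee as well. Its benchmark is the payoff it would get by owning the sellers' technology,
\[
\Pi^\star=\max_{p\ge0}\,(p+k-c_\IS)Q(p).
\]

\begin{theorem}[Value of hiding inventory]\label{thm:operator}
Suppose that $c_\MO>c_\IS$ and that $\Pi^\star$ is attained at a price $p^\star\in[c_\IS,\theta)$.
\begin{enumerate}[(a)]
\item Under every fee and inventory policy, every equilibrium has $\E u_\MO\le\Pi^\star$.
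\item For every $n\ge2$, fee, announcement and price cap, some equilibrium has
\[
\E u_\MO\le\Pi^\star-\frac{\Pi^\star}{2}\min\Big\{\frac{c_\MO-c_\IS}{\theta+k},\ \frac{c_\IS^2}{\theta^2}\Big\}.
\]
\item With the fee $\alpha=1-c_\IS/p^\star$ and the hidden lottery of Theorem~\ref{thm:rate}, taking $p_\MO=0$ and $\rho=n^{-1/5}$, the infimum of $\E u_\MO$ over equilibria tends to $\Pi^\star$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:implications}. The consumer benchmark $\CS_0$ is defined at a given fee. In part (c) the operator uses the fee to move the competitive price to $p^\star$, so the gain to consumers at a fixed fee need not survive a change in the fee.

\section{Robustness of Equilibrium Analysis}

Convergence under the lottery of Theorem~\ref{thm:rate} needs neither intensity rationing nor exactly equal costs. Keep the same service order. When an offer $(p,q)$ is reached, let $R$ be the mass of unserved customers with valuation at least $p$. A \emph{rationing rule} selects the $\min(q,R)$ of them who buy. Call the rule \emph{regular} if $R$ does not decrease when earlier offers are deleted and is $1$-Lipschitz in the operator's inventory. Intensity rationing is regular. So is proportional rationing, under which $R=Q(p)\big(1-\sum_j q_j/Q(p_j)\big)_+$, with the sum taken over earlier offers.

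\begin{proposition}[Other rationing rules and unequal costs]\label{prop:robust}
Fix $Q$, a regular rationing rule and $p_\MO<p_0$. Suppose that every seller's break-even price is at least $p_0$, and that at least $m$ of these prices are at most $p_0+\delta$. Let the operator use the lottery of Theorem~\ref{thm:rate}. Along any sequence of markets with
\[
\rho\to0\qquad\text{and}\qquad(1/m+\delta)/\rho\to0,
\]
and any sequence of equilibria, $L\to0$. Equilibria exist under intensity and proportional rationing.
\end{proposition}

The proof is in Appendix~\ref{app:rate}. Theorem~\ref{thm:announced}(b), on the other hand, does rely on intensity rationing. Under proportional rationing with $q_\MO=0$, fix an integer $1\le t<n$. Let each seller stock $Q(p)/t$ at price $p$, and randomize so that fewer than $t$ rivals make offers below $p$ with probability $p_0/p$, for $p\in[p_0,\theta]$. The first $Q(p)/t$ units then break even and further units cannot earn a profit, so this is an equilibrium. It is a version of the multi-prize all-pay auction \citep{barut1998}. The case $t=1$ still has $L\ge L_0(0)$, so hidden inventory serves there to eliminate bad equilibria that coexist with others.

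\section{Conclusion}

With one seller, the operator's inventory lowers prices because the seller sees it. With many identical sellers, a small announced inventory cannot guarantee a competitive outcome, and a small hidden one can. The operator's role is to supply uncertainty, so demand shocks that affect the sellers in the same way would have the same effect. In particular, the failure of competition in the deterministic price--quantity game is not robust to small shocks when sellers are numerous.

\paragraph{Future directions.}
\emph{(1) Rates.} The constants in Theorem~\ref{thm:rate} are too large to be informative with few sellers, and we have not shown that its exponents are optimal. A rate for Theorem~\ref{thm:warehouse} is open. \emph{(2) Commitment.} Our operator must follow its lottery even though the sellers cannot see the draw. Repeated play might sustain this. \emph{(3) A dominant seller.} Proposition~\ref{prop:robust} requires many sellers near the lowest cost. A market with one efficient seller and many rivals may call for both announced and hidden stock.

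\appendix

\section{Proofs}

\subsection{Auxiliary results}

Write $X_j(p)=q_j\I{p_j<p}$ and $X_j^+(p)=q_j\I{p_j\le p}$, and define
\[
W_i(p)=Q(p)-\sum_{j\ne i}X_j(p),\qquad Z_i(p)=W_i(p)-q_\MO\I{p_\MO<p}.
\]
Define $W_i^+$ and $Z_i^+$ in the same way with $X_j^+$ in place of $X_j$. An offer by $i$ at price $p$ faces residual demand $Z_i(p)_+$ if it is first among tied sellers and $Z_i^+(p)_+$ if it is last. Finally, let $W(p)=Q(p)-\sum_jX_j(p)$, with the sum over all sellers.

\begin{lemma}\label{lem:basic}
Every equilibrium, with announced or hidden inventory, has the following properties.
\begin{enumerate}[(a)]
\item All sellers earn the same profit $\pi\in[0,\theta Q(p_0)/n]$, and $\sum_i\E q_i\le M:=\theta Q(p_0)/p_0$.
\item For all $i$, $p\in(0,\theta]$ and $q\in[0,Q(0)]$, we have $p\,\E\min(q,Z_i(p)_+)-p_0q\le\pi$.
\item If an offer $(p,q)$ is a best response for $i$, then $p\ge p_0$, equality holds in (b), and $\P(Z_i^+(p)\ge q)\ge p_0/p$.
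\end{enumerate}
\end{lemma}

\begin{proof}
(a) Abstaining earns zero, and an offer priced below $p_0$ loses money. Suppose seller $i$ has profit $\pi_i>0$, and let $\underline p$ be the least point in the support of its price. Take a best response $(p,q)$ of $i$ with $p\ge\underline p$, and let seller $j$ deviate to $(p',q)$ with $p'<\underline p$. Every offer served before this deviation would also be served before $i$'s offer, and $Q(p')\ge Q(p)$. So $j$ sells at least as much as $i$ did, and $\pi_j\ge\pi_i-(p-p')Q(0)$. Letting $p,p'\to\underline p$ gives $\pi_j\ge\pi_i$. Hence profits are equal. The two bounds follow because the sellers' total revenue is at most $\theta Q(p_0)$.

(b) Offer $q$ at a price $p'<p$ and let $p'\uparrow p$.

(c) Let $R$ be the residual demand that the offer faces. Since $R\le Z_i(p)_+$, optimality forces equality in (b), and $\min(q,R)=\min(q,Z_i(p)_+)$ almost surely. With positive probability, independently of all inventories and prices, $i$ is last in the tie-breaking order. Thus $\min(q,R)=\min(q,Z_i^+(p)_+)$ almost surely as well. The left derivative of profit in $q$ is $p\,\P(R\ge q)-p_0$, which must be nonnegative.
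\end{proof}

The next lemma is a form of the bound of \citet{scarf1958}.

\begin{lemma}\label{lem:scarf}
Let $V\in[0,Q(0)]$ have mean $\mu$ and variance at most $\sigma^2$. If $0<x<p$ and $p\,\E\min(y,V)-xy\le v$ for all $y\in[0,Q(0)]$, then
\[
\mu\le\frac{v}{p-x}+\sigma\sqrt{\frac{p}{p-x}} .
\]
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $t=\frac\sigma2\sqrt{p/(p-x)}$. If $\mu\le t$ we are done, since $v\ge0$. Otherwise take $y=\mu-t$. From $(y-V)_+\le(\mu-V)^2/(4t)$ we get $v\ge(p-x)(\mu-t)-p\sigma^2/(4t)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
We use the following theorem \citep{reny1999,monteiro2007}. A game with compact metric action sets and bounded Borel payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the game is \emph{uniformly payoff secure}. The latter means that for each action $a_i$ and each $\zeta>0$ there is an action $a_i'$ with the following property: every $a_{-i}$ has a neighborhood on which $a_i'$ earns at least the payoff of $(a_i,a_{-i})$ minus $\zeta$.

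We apply it to the profits $\E[p_is_i-p_0q_i]$. For a fixed service order, sales are continuous in the offers. Given a convergent sequence of profiles, pass to a subsequence along which one service order is admissible. In the limit this order is still sorted by price. Reordering offers with equal prices does not change their total sales, and serving the operator last among them maximizes the sellers' share. So the sellers' total revenue is upper semicontinuous for each $q_\MO$. By Fatou's lemma, so is the sum of profits.

For security, replace $(p,q)$ by $(p-\delta,q)$ with $\delta>0$ small. (At $p=0$ the payoff does not depend on the rivals.) If the rivals' prices move by less than $\delta$, every offer ahead of the new one was ahead of the old one. On a small enough neighborhood, expected sales therefore fall by at most $\delta$, and profit by at most $\delta(Q(0)+\theta)$.
\end{proof}

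\subsection{Announced inventory}\label{app:announced}

Here $Z_i(p)=D(p)-\sum_{j\ne i}X_j(p)$. The function $D$ is left-continuous and strictly decreasing on $[0,\theta]$, and it is continuous except at $p_\MO$. By Lemma~\ref{lem:basic}(c), an offer that is a best response is full or short. A full offer leaves no demand at any higher price.

\begin{proof}[Proof of Theorem~\ref{thm:announced}(a) and (c)]
Let $t$ be the smaller of $\bar p$ and the price cap, if there is one. If $t\le p_0$, it is an equilibrium for all sellers to abstain. Otherwise let each seller make a full offer priced below $p$ with probability $1-(p_0/p)^{1/(n-1)}$, for $p\in[p_0,t]$, and abstain with the remaining probability. An offer at $p\in[p_0,t]$ sells only if no rival is cheaper, which has probability $p_0/p$. So full offers earn zero and no offer earns more. Other prices are unprofitable or forbidden. For every $p\ge p_0$, with probability at least $(p_0/p)^2$ no seller makes an offer below $p$, and then $U(p)\ge(Q(p)-q_\MO)_+$. This proves (a).

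For (c), use the same price distribution on $[p_0,p_\MO)$ and put the remaining probability on the offer $(p_\MO,Q(p_\MO)/n)$. At each price in $[p_0,p_\MO]$ the prescribed offer earns zero and no offer earns more. A seller who prices above $p_\MO$ sells nothing. Indeed, either a rival has made a full offer, or the inventory ahead is $(n-1)Q(p_\MO)/n+q_\MO\ge Q(p_\MO)$.
\end{proof}

We prove part (b) through two lemmas.

\begin{lemma}\label{lem:zero}
Every equilibrium has $\pi=0$.
\end{lemma}

\begin{proof}
Suppose $\pi>0$, so that every seller almost surely makes an offer. Let $(p,q)$ be a short best response of $i$. Comparing it with the quantity $D(p)$ in Lemma~\ref{lem:basic}(b) gives $\P(Z_i(p)=D(p))\le p_0/p$. On the other hand, $\pi\le q\,[p\,\P(Z_i(p)>0)-p_0]$. Hence
\[
\P\big(0<Z_i(p)<D(p)\big)\ge\pi/(\theta Q(0)).
\]
This event requires a short offer priced below $p$. Suppose short offers have positive probability, and let $\hp$ be the essential infimum of their prices. The inequality rules out short offers at $\hp$ itself. The probability of a short offer priced below $p$ then tends to zero as $p\downarrow\hp$, so the inequality also rules out short offers just above $\hp$. This is a contradiction, so offers are almost surely full.

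Lemma~\ref{lem:basic}(c) now gives $\P(p_j>p)\ge p_0/\theta$ whenever $j\ne i$ and $p$ is the price of a best response of $i$. Let $t$ be the largest point in the union of the price supports, and suppose it belongs to $i$'s support. Letting $p\to t$ shows that $j$ has an atom at $t$. The same inequality, applied to $j$'s offer at $t$, gives $\P(p_i>t)>0$, which is impossible.
\end{proof}

Letting $q\downarrow0$ in Lemma~\ref{lem:basic}(b) now gives
\begin{equation}\label{eq:cap}
\P(Z_i(p)>0)\le p_0/p\qquad\text{for all }i\text{ and }p\in(0,\theta].
\end{equation}
Together with Lemma~\ref{lem:basic}(c), this shows that every offer $(p,q)$ that is a best response for $i$ satisfies
\begin{equation}\label{eq:allornothing}
\P(Z_i(p)>0)=p_0/p,\qquad\text{and almost surely}\quad Z_i(p)>0\ \Longrightarrow\ Z_i^+(p)\ge q .
\end{equation}
In the rest of this subsection, an \emph{offer of $i$} means an offer that is a best response and lies in the support of $i$'s strategy. This discards only a null set.

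\begin{lemma}\label{lem:full}
Short offers priced below $p^\dagger$ have probability zero.
\end{lemma}

\begin{proof}
Suppose not, and let $\hp\in[p_0,p^\dagger)$ be the essential infimum of their prices. Put $d=\lim_{p\downarrow\hp}D(p)>0$. We study the offers at and just above $\hp$.

\emph{Step 0: setup.} Let $w_j$ be the probability that $j$ makes no offer below $\hp$. Offers below $\hp$ are full, so $\P(Z_i(\hp)>0)=\prod_{j\ne i}w_j$. Call $i$ \emph{tight} if this equals $p_0/\hp$. By \eqref{eq:cap} and \eqref{eq:allornothing}, a seller with offers at $\hp$, or at prices decreasing to $\hp$, is tight. Some seller makes offers in $[\hp,p)$ with positive probability for every $p>\hp$. That seller is tight, and it follows that all $w_j>0$.

From now on we condition on there being no offer below $\hp$. The sellers remain independent, the implication in \eqref{eq:allornothing} still holds, and for tight $i$ and $p\ge\hp$,
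\begin{equation}\label{eq:hazard}
\P(Z_i(p)\le0)\ge1-\hp/p,\qquad\text{with equality if $i$ has an offer at $p$.}
\end{equation}
Choose $h>0$ such that $D$ is positive and continuous on $(\hp,\hp+h]$, and only tight sellers have offers there. Choose it also so that each seller either makes an offer at $\hp$ almost surely, or with positive probability makes no offer priced at most $\hp+h$. We will shrink $h$ finitely many times. All prices above $\hp$ that appear below lie in $(\hp,\hp+h)$.

Let $K_j(p)=\supp X_j(p)$. These compact sets increase with $p$. Put $K_j=\bigcap_{p>\hp}K_j(p)$. Call $b>0$ a \emph{limit size} of $j$ if $j$ has offers converging to $(\hp,b)$ with prices above $\hp$, and call $j$ \emph{active} if it has a limit size. Then $K_j$ consists of $\supp X_j^+(\hp)$ and the limit sizes of $j$. Also $0\in K_j$ if $j$ has an offer priced above $\hp$. Let $a_j=\max\supp X_j^+(\hp)$ and $a=\sum_ja_j$.

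By \eqref{eq:allornothing} and independence, each offer $(p,q)$ of $i$ with $p>\hp$ leaves a gap in the possible totals of its rivals:
\begin{equation}\label{eq:gap}
\textstyle\sum_{j\ne i}K_j(p)\ \text{ does not meet }\ (D(p)-q,\,D(p)).
\end{equation}
Passing to the limit, for each limit size $b$ of $i$,
\begin{equation}\label{eq:limgap}
\textstyle\sum_{j\ne i}K_j\ \text{ does not meet }\ (d-b,\,d).
\end{equation}

\emph{Step 1: some seller is active.} Otherwise the sizes of offers priced in $(\hp,p)$ tend to zero uniformly as $p\downarrow\hp$. Then \eqref{eq:hazard} forces $a-a_l\ge d$ for each tight $l$. So $a>0$, and we may take $l$ to be a seller with the largest $a_l$, which is tight. Applying \eqref{eq:allornothing} to its offers at $\hp$ gives $a\le D(\hp)$. Thus $0<a_l\le D(\hp)-d$, which requires $\hp=p_\MO$ and $a_l\le q_\MO$. But then
\[
Q(p_\MO)-q_\MO=d\le a-a_l\le(n-1)q_\MO .
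\]
The announcement is therefore credible and $p^\dagger=p_\MO=\hp$, a contradiction.

\emph{Step 2: an active seller's offers are followed at once by offers of about the same size.} Let $(p^m,q^m)\to(\hp,b)$ be offers of $i$ with $p^m>\hp$ and $b>0$. Take any $r^m>p^m$ with $r^m\to\hp$. By \eqref{eq:allornothing} and \eqref{eq:hazard}, with positive probability $Z_i^+(p^m)\ge q^m$ and $Z_i(r^m)\le0$. In such a realization, the rivals' offers priced in $(p^m,r^m)$ carry their total from at most $D(p^m)-q^m$ to at least $D(r^m)$.

Add these offers one at a time. Consider the first that takes the total above $d-b/2$. Pass to a subsequence along which it belongs to a fixed seller $j$, its size tends to $y$, and the preceding total tends to $C\in\sum_{l\ne i,j}K_l$. By \eqref{eq:limgap} for $i$, we have $C\le d-b$ and $C+y\ge d$. So $y\ge b$ is a limit size of $j$. By \eqref{eq:limgap} for $j$, we have $C+z\notin(d-y,d)$ for all $z\in K_i$. Taking $z=0$ gives $C=d-y$. It follows that $K_i\cap(0,y)=\emptyset$. Since $b\in K_i$, we conclude that $y=b=\min(K_i\setminus\{0\})$.

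Each active seller $i$ therefore has exactly one limit size $b_i$. Call its offers with price in $(\hp,\hp+h)$ and size above $b_i/2$ \emph{large}. As prices decrease to $\hp$, large sizes tend to $b_i$, and the sizes of all other offers priced above $\hp$ tend to zero, uniformly. Call distinct active sellers $i,j$ \emph{partners} if $b_i=b_j$ and $d-b_i\in\sum_{l\ne i,j}K_l$. The sequences above were arbitrary. So, after shrinking $h$, for each large offer of $i$ at a price $p$, some partner of $i$ has large offers at prices decreasing strictly to $p$.

\emph{Step 3: the sizes of large offers.} Shrink $h$ so that, for each active $i$, large sizes exceed $3b_i/4$ and $D>d-b_i/4$ on $(\hp,\hp+h)$. Fix a large offer $(p,q)$ of $i$ and a partner $j$ with large offers $(r^m,y^m)$, where $r^m\downarrow p$. Let $C\in\sum_{l\ne i,j}K_l(p)$ be within $b_i/4$ of $d-b_i$.

Since $C<D(p)$, \eqref{eq:gap} for $i$ gives $C\le D(p)-q$. Since $q\in K_i(r^m)$ and $C+q+y^m>d$, \eqref{eq:gap} for $j$ gives $C+q\ge D(r^m)$. In the limit, $C=D(p)-q$. The point $C=d-b_i$ qualifies. Hence
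\begin{equation}\label{eq:size}
q=b_i-(d-D(p)),\qquad\text{and $d-b_i$ is isolated in }\textstyle\sum_{l\ne i,j}K_l(p).
\end{equation}
The first statement holds for every large offer of every active seller. As $D$ is strictly decreasing, it shows that no limit size $b_l$ is isolated in $K_l(p)$. Write $d-b_i=\sum_{l\ne i,j}z_l$ with $z_l\in K_l$. By the second statement, each $z_l$ is isolated in $K_l(p)$. So $z_l$ is not a limit size and must be an atom of $X_l^+(\hp)$.

Along large offers $(p,q)$ of $i$ with $p\downarrow\hp$, we have $\P(Z_i(p)\ge q)=\hp/p\to1$ and $D(p)-q=d-b_i$. Therefore $\sum_{l\ne i}a_l\le d-b_i$. Likewise $\sum_{l\ne j}a_l\le d-b_i$. Since $z_l\le a_l$, we get $a_i=a_j=0$ and $z_l=a_l$ for all $l\ne i,j$. We have shown the following.
\begin{itemize}[noitemsep]
\item Every active seller $i$ has $a_i=0$ and $b_i=d-a$, and its large offers at $p$ have size $D(p)-a$.
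\item The event that every seller $l$ with $a_l>0$ offers $(\hp,a_l)$ has some probability $\beta>0$.
\end{itemize}

\emph{Step 4: $a=0$.} Suppose $a_l>0$, so that $l$ is tight. Let $F_j(p)$ be the probability that $j$ makes a large offer priced below $p$. With at most one large offer, the rivals of $l$ supply at most $(a-a_l)+(d-a)+o(1)<D(p)$ as $p\downarrow\hp$. So \eqref{eq:hazard} gives, for $p$ near $\hp$,
\[
1-\hp/p\le\sum_{j<j'}F_j(p)F_{j'}(p).
\]
Let $p$ be the price of a large offer of an active seller $i$. For active $j\ne i$, a large offer by $j$ below $p$ and the independent event of probability $\beta$ together force $Z_i(p)\le0$. Hence $\beta F_j(p)\le1-\hp/p$, by the equality in \eqref{eq:hazard}. Every pair $j<j'$ contains a seller other than $i$, so $1\le n^2\beta^{-1}\max_jF_j(p)$. The right side tends to zero as $p\downarrow\hp$, a contradiction.

\emph{Step 5: conclusion.} Since $a=0$, almost surely there is no offer at $\hp$, and large offers are full. So some seller $l$ has short offers with prices decreasing to $\hp$ and sizes tending to zero. There are at least two active sellers, so we can fix a full offer $(p,D(p))$ of an active seller $i\ne l$. Then $K_l(p)$ meets $(0,D(p))$, and $0\in K_j(p)$ for all $j$. This contradicts \eqref{eq:gap}.
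\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:announced}(b)]
It remains to prove the probability bound. Let $w_j(p)$ be the unconditional probability that $j$ makes no offer below $p$. By Lemma~\ref{lem:full}, for $p\in[p_0,p^\dagger)$,
\[
H_i(p):=\P(Z_i(p)>0)=\prod_{j\ne i}w_j(p).
\]
Say that $i$ is tight at $p$ if $H_i(p)=p_0/p$. Let $T$ be the set of prices in $[p_0,p^\dagger)$ at which some seller is tight. It contains $p_0$ and the price of every offer in that range. It is closed under increasing limits within the range, by left continuity.

Suppose $i$ is tight at $t$. By \eqref{eq:cap}, $H_i(r)<H_i(t)$ for all $r>t$. So some $j\ne i$ makes offers in $[t,r)$ with positive probability for every $r>t$. By \eqref{eq:allornothing}, $j$ is also tight at $t$.

Now fix $p\in[p_0,p^\dagger)$ and let $t=\max(T\cap[p_0,p])$. If $t<p$, there are no offers in $(t,p]$, so the seller $j$ just found has an atom at $t$. Repeating the argument from $j$ gives a second seller with an atom at $t$. Both offers are full, so $Z_j(t)>0\ge Z_j^+(t)$ with positive probability, contradicting \eqref{eq:allornothing}. Hence two sellers $i\ne j$ are tight at $p$, and
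\[
\prod_lw_l(p)=w_i(p)H_i(p)\ge H_j(p)H_i(p)=(p_0/p)^2 .
\]
On this event $U(p)\ge Q(p)-q_\MO$. For $p>p^\dagger$ we have $Q(p)\le q_\MO$ if the announcement is not credible, and $Q(p)\le nq_\MO$ if it is. Integrating gives both bounds on $L$.
\end{proof}

\subsection{A small hidden stock}\label{app:warehouse}

\begin{proof}[Proof of Theorem~\ref{thm:warehouse}]
Take any sequence of equilibria with $n\to\infty$. Let $G(w)=\min(1,w_+/\varepsilon)$ be the distribution function of $q_\MO$. For $p\ge p_0$ we have $Z_i(p)=W_i(p)-q_\MO$.

Lemma~\ref{lem:basic}(b) with quantity $\zeta=Q(0)/\sqrt n$ gives $\zeta\,[p\,\E G(W_i(p)-\zeta)-p_0]\le\pi$. With $\tau=\zeta/\varepsilon+\pi/(\zeta p_0)\to0$, it follows that
\begin{equation}\label{eq:E}
\E G(W_i(p))\le p_0/p+\tau\qquad\text{for all $i$ and }p\in[p_0,\theta].
\end{equation}
If an offer $(p,q)$ is a best response for $i$, then Lemma~\ref{lem:basic}(c) and \eqref{eq:E} give
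\begin{gather}
\E G(W_i^+(p)-q)\ge p_0/p,\label{eq:M}\\
\E\big[G(W_i(p))-G(W_i^+(p)-q)\big]\le\tau .\label{eq:D}
\end{gather}
The integrand in \eqref{eq:D} is nonnegative.

We will show that $\sum_i\P(q_i\ge\delta)\to0$ for every $\delta>0$. Finitely many intervals $B=[b,b+\gamma]$ with $0<\gamma<\min(b,\varepsilon/2)$ cover $[\delta,Q(0)]$, so it suffices to treat one such $B$. Note that $G(w)-G(w-b)$ is continuous in $w$ and is positive exactly on $(0,\varepsilon+b)$.

\emph{Step 1: $\max_i\P(q_i\in B)\to0$.} Suppose that along a subsequence some seller $i$ has $\P(q_i\in B)\ge2\lambda$, for a constant $\lambda>0$. Choose a best response $(p,q)$ of $i$ with $q\in B$ such that the event $\mathcal E=\{q_i\in B,\ p_i\le p\}$ has probability at least $\lambda$. Fix an interval $J=[z_1,z_2]$ with
\[
\max(\varepsilon,b+\gamma)<z_1<z_2<\varepsilon+b .
\]
Fix $h>0$ such that $Q$ falls by at most $|J|/2$ over any price interval of length $h$. Since $Q(p)\ge b>|J|$, we have $p+h<\theta$.

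By \eqref{eq:D}, $\P(b\le W_i^+(p)\le z_2)\to0$. So \eqref{eq:M} gives $\P(W_i^+(p)>z_2)\ge p_0/p-o(1)$. By \eqref{eq:E}, $\P(W_i(p+h)\ge z_1)\le p_0/(p+h)+\tau$. Thus, with probability at least $p_0h/\theta^2-o(1)$, the process $W_i$ crosses all of $J$ between the prices $p$ and $p+h$.

For $j\ne i$ with $p_j\in(p,p+h)$, let $V_j$ be $Q(p_j)$ minus the inventory of the sellers other than $i$ who are served before $j$. Let $\Lambda_j$ be the length of $J\cap[V_j-q_j,V_j]$, and put $\Lambda_j=0$ for the remaining sellers. These variables are independent of $\mathcal E$. The fall in $Q$ accounts for at most half of a crossing, so
\begin{equation}\label{eq:cross}
\sum_j\E\Lambda_j\ge\frac{|J|}{2}\Big(\frac{p_0h}{\theta^2}-o(1)\Big).
\end{equation}

We now bound this sum from above. Fix $\xi,\delta'>0$, and condition on an offer $(r,y)$ that is a best response for $j$, with $r\in(p,p+h)$. On $\mathcal E$ we have $W_j^+(r)\le V_j-q_i\le W_j(r)$. There are three cases.

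\emph{Case 1: $y\ge\delta'$.} On $\mathcal E$ we have $J-q_i\subset(0,\varepsilon)$, so the integrand of \eqref{eq:D} for $j$ is at least $\Lambda_j/\varepsilon$. Hence $\E[\Lambda_j\mid r,y]\le\varepsilon\tau/\lambda$. The expected number of such offers is at most $M/\delta'$, so they contribute at most $\varepsilon\tau M/(\lambda\delta')$.

\emph{Case 2: $y<\delta'$ and $\E q_j>\xi$.} There are at most $M/\xi$ such sellers, so these offers contribute at most $M\delta'/\xi$.

\emph{Case 3: $y<\delta'$ and $\E q_j\le\xi$.} Let $W_{ij}(r)=Q(r)-\sum_{l\ne i,j}X_l(r)$, which is at least $V_j$. Since $G$ is $(1/\varepsilon)$-Lipschitz, \eqref{eq:E} for $i$ gives $\E G(W_{ij}(r))\le p_0/r+\tau+\xi/\varepsilon$. With \eqref{eq:M} for $j$,
\[
\E\big[G(W_{ij}(r))-G(W_j^+(r)-y)\big]\le\tau+\xi/\varepsilon .
\]
The integrand is nonnegative. On $\mathcal E\cap\{\Lambda_j>0\}$ we have $V_j>\varepsilon$ and $W_j^+(r)-y\le z_2-b$, so it is at least $g:=1-G(z_2-b)>0$. As $\Lambda_j\le y$, we get $\E[\Lambda_j\mid r,y]\le y(\tau+\xi/\varepsilon)/(\lambda g)$. These offers contribute at most $M(\tau+\xi/\varepsilon)/(\lambda g)$.

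Choosing first $\xi$ small, then $\delta'$ small, and then $n$ large contradicts \eqref{eq:cross}. Since $B$ was arbitrary, $\max_i\P(q_i\ge\delta)\to0$ for every $\delta>0$.

\emph{Step 2: $\sum_i\P(q_i\in B)\to0$.} Suppose the sum is at least $2\lambda>0$ along a subsequence. Choose a best response $(p,q)$ of some seller $i$, with $q\in B$, such that $\sum_j\P(q_j\in B,\ p_j\le p)\ge\lambda$. Let
\[
I_j=\I{q_j\in B,\ p_j\le p},\qquad N=\sum_{j\ne i}I_j,\qquad Y=W_i^+(p).
\]
By Step 1, $\E N\ge\lambda-o(1)$. By independence, $\E N^2\le M/b+(M/b)^2$. Since $\E|Y|\le Q(0)+M$, we may assume that $Y$ converges in distribution to a law $\nu$. By \eqref{eq:D}, $\nu$ has no mass in $(0,\varepsilon+b)$. By \eqref{eq:M}, it has positive mass in $[\varepsilon+b,\infty)$. Let $w$ be the least point of its support in $[\varepsilon+b,\infty)$, so that $\nu((0,w))=0$.

For $j\ne i$, the variable $Y_j=Y+X_j^+(p)$ is independent of $j$'s offer. By Step 1, there is $c>0$ such that, for large $n$ and all $j\ne i$,
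\[
\P(|Y_j-w|<\gamma)\ge\P(|Y-w|<\gamma/2)-\P(q_j\ge\gamma/2)\ge c .
\]
If $I_j=1$ and $|Y_j-w|<\gamma$, then $Y$ lies in $F=[w-b-2\gamma,\ w-b+\gamma]$. Summing over $j$ gives $\E[N\,\I{Y\in F}]\ge c\,\E N$. By Cauchy--Schwarz, $\P(Y\in F)\ge c^2(\E N)^2/\E N^2$, which is bounded away from zero. As $F$ is closed, $\nu(F)>0$. But $F\subset(0,w)$, a contradiction.

\emph{Step 3: the shortfall.} For every $\delta>0$,
\[
\sigma^2:=\sum_j\E q_j^2\le\delta M+Q(0)^2\sum_j\P(q_j\ge\delta),
\]
so $\sigma\to0$. Fix $p>p_0$ and let $V=(W(p)-\varepsilon)_+$. By independence, its variance is at most $\sigma^2$. Since $V\le Z_i(p)_+$, Lemma~\ref{lem:basic}(b) allows us to apply Lemma~\ref{lem:scarf} with $x=p_0$ and $v=\pi$. This gives $\E V\to0$. Finally $U(p)\le\varepsilon+V$, so $\limsup L\le\theta\varepsilon$ by dominated convergence.
\end{proof}

\subsection{Explicit bounds and robustness}\label{app:rate}

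\begin{lemma}\label{lem:small}
Under the lottery of Theorem~\ref{thm:rate} and any regular rationing rule, let $(p,q)$ be a best response of a seller with break-even price $x\ge p_0$ and profit $\pi_i$. Then $q^2\le2\bar Q\pi_i/(\rho p_0)$.
\end{lemma}

\begin{proof}
Assume $q>0$. Then $p\ge x>p_\MO$, and almost surely the operator is served before all sellers' offers. Given the rivals' offers and the tie-breaking order, the residual demand is $R=r(q_\MO)$ for a $1$-Lipschitz function $r$ with $r(\bar Q)=0$. Optimality of $q$ gives $p\,\P(R\ge q)\ge x$, and therefore
\[
\pi_i=p\,\E\min(q,R)-xq\ge p\,\E\big[R\,\I{R<q}\big].
\]
With probability at least $x/p$, the function $r$ reaches $q$ somewhere on $[0,\bar Q]$. In that case let $y_0$ be the last such point. Then $y_0+q\le\bar Q$, and $q-t\le r(y_0+t)<q$ for $t\in(0,q]$. The law of $q_\MO$ dominates $\rho/\bar Q$ times Lebesgue measure on $[0,\bar Q]$. Hence $\pi_i\ge p\cdot(x/p)\cdot(\rho/\bar Q)\cdot q^2/2$.
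\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\eta_0=\pi/(\theta\bar Q)$. By Lemma~\ref{lem:basic}, $\eta_0\le1/n$ and $\sum_j\E q_j\le\kappa\bar Q$. By Lemma~\ref{lem:small}, almost surely $q_j\le\bar Q\sqrt{2\kappa\eta_0/\rho}$. So $V=W(p)_+$ has variance at most $\sigma^2$, where
\[
\sigma=\bar Q\,(2\kappa^3\eta_0/\rho)^{1/4}.
\]
With probability $1-\rho$ the operator stocks nothing, and then $Z_i(p)_+\ge V$. Lemma~\ref{lem:basic}(b) thus lets us apply Lemma~\ref{lem:scarf} with $x=p_0/(1-\rho)$ and $v=2\pi$. For $p\in(x,\theta]$, using $U(p)\le V\le\bar Q$,
\[
\E U(p)\le\min\Big(\bar Q,\frac{2\pi}{p-x}\Big)+\sigma\sqrt{\frac{\theta}{p-x}}\le\frac{\sqrt{2\pi\bar Q}+\sigma\sqrt\theta}{\sqrt{p-x}} .
\]
The prices in $[p_0,x]$ contribute at most $2\rho\theta\bar Q$ to $L$. Integrating, and using $2\eta_0\le1$,
\[
\frac{L}{\theta\bar Q}\le2\rho+2\sqrt{2\eta_0}+2\Big(\frac{2\kappa^3\eta_0}{\rho}\Big)^{1/4}\le2\rho+5\Big(\frac{\kappa^3\eta_0}{\rho}\Big)^{1/4}.
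\]

Now assume the slope condition and $\pi>0$. Let $(p,q)$ be a best response of $i$, and let $H=\P(Z_i(p)>0)$. Since $Z_i(p-h)\ge Z_i(p)+\ell h$, Lemma~\ref{lem:basic}(b) at $(p-h,\,q+\ell h)$ gives
\[
\pi\ge\pi-hq+\ell h\,[(p-h)H-p_0].
\]
Letting $h\downarrow0$ yields $pH-p_0\le q/\ell$, so $\pi\le q(pH-p_0)\le q^2/\ell$. Every seller therefore stocks at least $\sqrt{\ell\pi}$ almost surely. Hence $n\sqrt{\ell\pi}\le\kappa\bar Q$, that is, $\eta_0\le\kappa^2\bar Q/(\ell\theta n^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
The sellers' total revenue is at most $\theta\bar Q$. So $\sum_i\E q_i\le\kappa\bar Q$, and one of the $m$ low-cost sellers, say $j$, has $\pi_j\le\theta\bar Q/m$. The imitation argument of Lemma~\ref{lem:basic}(a) uses only that residual demand does not fall when the price is lowered or earlier offers are deleted. It gives $\pi_j\ge\pi_i-\delta Q(0)$ for every $i$. Thus all profits are at most $\bar\pi=\theta\bar Q/m+\delta Q(0)$. Since $\bar\pi/\rho\to0$, Lemma~\ref{lem:small} gives $\sum_i\E q_i^2\to0$.

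Fix $p\in(p_0,\theta)$. Under any rule, residual demand is at least demand minus the inventory served earlier. By pricing just below $p$, seller $j$ therefore ensures that
\[
(1-\rho)\,p\,\E\min(y,W(p)_+)-(p_0+\delta)y\le\bar\pi\qquad\text{for all }y\in[0,Q(0)].
\]
Lemma~\ref{lem:scarf} gives $\E W(p)_+\to0$. If some seller's offer priced below $p$ does not sell out, then $U(p)=0$. Otherwise $\sum_iX_i(p)$ units have been sold to customers with valuations of at least $p_0$. In both cases $U(p)\le Q(p_0)-Q(p)+W(p)_+$. As $U$ is nonincreasing,
\[
\limsup L\le(p-p_0)\bar Q+\theta\big(Q(p_0)-Q(p)\big).
\]
Letting $p\downarrow p_0$ proves convergence.

The proof of Proposition~\ref{prop:existence} does not use equal costs. It also applies to proportional rationing, under which sales are again continuous for a fixed admissible service order. (At a price of $\theta$, continuity follows from $s_i\le Q(p_i)$.)
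\end{proof}

\subsection{Consumers and the operator}\label{app:implications}

\begin{proof}[Proof of Proposition~\ref{prop:consumers}]
A customer with valuation $v$ who pays $r$ is counted in $Q(p)-U(p)$ exactly for $p\in(r,v]$. Hence $\CS=\int_0^\theta(Q(p)-U(p))\,dp$. Below $p_0$ only the operator sells, so the integral over $[0,p_0]$ lies between $0$ and $p_0q_\MO$. This proves the first claim. Sales at prices of at least $p$ are at most $U(p)$. Integrating over $[p_0,\theta]$ bounds the expected markups by $L$. The remaining inequality says that total profit is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
(a) Let $S$ be total sales and let $r$ be the highest price at which a sale occurs, with $r=0$ if there is none. Then $S\le Q(r)$, and
\begin{equation}\label{eq:total}
u_\MO+\sum_iu_i\le(r+k-c_\IS)S-(c_\MO-c_\IS)q_\MO\le\Pi^\star-(c_\MO-c_\IS)q_\MO .
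\end{equation}
The sellers' expected utilities are nonnegative, which proves (a).

(b) Use the equilibrium constructed for Theorem~\ref{thm:announced}(a). If the fee makes $p_0\ge\theta$, let all sellers abstain. In either case, with probability at least $(c_\IS/\theta)^2$ no seller makes an offer. If $q_\MO\ge\Pi^\star/(2(\theta+k))$, the claim follows from \eqref{eq:total}. Otherwise total utility is at most $(\theta+k)q_\MO\le\Pi^\star/2$ when no seller makes an offer, and it is at most $\Pi^\star$ always. Taking expectations proves (b).

(c) The fee makes $p_0=p^\star$ and $\alpha p_0=p^\star-c_\IS$. By Theorem~\ref{thm:rate}, $L\to0$ uniformly over equilibria, and $\E q_\MO\to0$. For every $p\in(p_0,\theta)$,
\[
\E S\ge Q(p)-\E U(p)\ge Q(p)-L/(p-p_0).
\]
So $\liminf\E S\ge Q(p^\star)$. The sellers sell at least $S-q_\MO$ units, all at prices of at least $p_0$. Therefore
\[
\E u_\MO\ge(p^\star-c_\IS+k)(\E S-\E q_\MO)-c_\MO\E q_\MO ,
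\]
and the right side has limit inferior at least $\Pi^\star$. Together with (a), this proves (c).
\end{proof}

\end{document}
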